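# The Other Epsilon: Welfare Loss in Black-Box Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dughmi, Hartline, Kleinberg and Niazadeh used Bernoulli factories to remove the incentive error from black-box reductions for Bayesian welfare maximization. An additive welfare loss $\epsilon$ remains. We ask how fast it can fall with the number of queries to the algorithm, and whether it can be zero. For $n$ agents with independent types, at most $N\ge2$ types each, and values in $[0,1]$, we give an exactly Bayesian incentive compatible reduction that loses at most $\epsilon$ per agent and makes $O(n^2N^2\log N/\epsilon)$ queries on every run. It uses no Bernoulli factory, needs only samples from the priors, and extends to continuous multi-dimensional type spaces with small covers. Among reductions that only output outcomes in the range of the algorithm, the exponent of $1/\epsilon$ is optimal, and zero loss requires $(N/O(\log N))^n$ expected queries.

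## 1 Introduction

We determine the rate at which a black-box reduction can recover the welfare of an algorithm: *for bounded values and independent types from finite spaces, exact Bayesian incentive compatibility with welfare loss $\epsilon$ costs a number of queries linear in $1/\epsilon$, and no smaller power suffices.* Here factors polynomial in the numbers of agents and types are suppressed, and the reduction may only output outcomes that the algorithm itself can produce.

A black-box reduction turns an allocation algorithm into a Bayesian incentive compatible (BIC) mechanism with nearly the same expected welfare. Hartline and Lucier (2010) gave one for single-parameter agents. Bei and Huang (2011) and Hartline et al. (2015) treated multi-dimensional agents, the latter with exact BIC for discrete types and approximate BIC in general. Dughmi et al. (2021) obtained exact BIC in general by means of Bernoulli factories, and Cai et al. (2021) carried their method over to revenue.

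These reductions all permit an additive loss. A cost of $1/\epsilon^2$ looks unavoidable, since it is the cost of estimating one interim value to within $\epsilon$. We know of no earlier reduction that does better, and we show that none can within the surrogate selection framework used by Dughmi et al. (Proposition 2.3). Our reduction leaves that framework, and its analysis has no estimation error.

**The Last Mover.** The reduction of Hartline et al. replaces each agent's report by a *surrogate* type, chosen through a matching. The weights of the matching are expectations over the other agents' types. Using sample averages as weights breaks truthfulness.

Suppose, however, that one of the samples were the profile of surrogates that the other agents actually use. By exchangeability, the agent's expected value would equal her expected value on the sample, and a matching that is truthful on the sample would be exactly truthful. Dughmi and Xu (2016) hide the realized state among samples in this way for Bayesian persuasion. The obstacle here is circularity: only an agent who moves last can see the others' surrogates.

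We pick a last mover at random and let her overcorrect. Let $x$ be an agent's fractional matching on stored samples. Let $x'$ be her matching after one sample is replaced by the actual profile. She uses $x$ unless she is last, in which case she uses
$$y=nx'-(n-1)x .$$
On average she uses $x'$, and this holds for all $n$ agents at once. The matrix $y$ is a valid fractional matching if changing one sample shrinks no entry of $x$ by more than a $1/n$ fraction. This is a form of differential privacy (Dwork et al., 2006), and regularization provides it with a number of samples linear in $1/\epsilon$. Swapping one sample is also the basic step in stability proofs of generalization (Bousquet and Elisseeff, 2002). Those proofs bound the gap between empirical and true value, whereas our mechanism closes it.

The same construction handles continuous types. With $m$ surrogates per agent it makes $O(nm^2\log m/\epsilon)$ queries per agent on every run. Multiplying out the bounds stated by Dughmi et al. gives $\tilde O(m^8/\epsilon^6)$ per agent, in expectation. To our knowledge, ours is the first exact reduction for continuous multi-dimensional types with a worst-case bound on its queries.

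**Lower Bounds.** A deterministic algorithm on $N^n$ type profiles can be made truthful without loss by reading its whole table and running VCG on its range. We show that a lossless reduction that stays in this range must make $(N/O(\log N))^n$ expected queries. The same instances show that the exponent of $1/\epsilon$ is optimal, even for approximately BIC reductions. Zero loss also takes exponentially many queries for single-parameter agents with two types and divisible service.

Our hard instances hide an outcome in the oracle, as do those of Chawla et al. (2012), Gergatsouli et al. (2019) and Banihashem et al. (2026). Their lower bounds concern stronger incentive requirements, other objectives, or exponentially large type spaces. Ours concern BIC welfare maximization with small type spaces, where polynomial reductions exist. Conitzer et al. (2020) repair approximately BIC mechanisms without welfare loss, given their interim rules, and ask whether this is possible in polynomial time from queries and samples. The answer is no for transformations that stay in the range of the given mechanism.

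**Organization.** Section 2 reviews the model and shows the limit of surrogate selection. Section 3 constructs a stable matching rule. Section 4 gives the reduction, and Section 5 gives the lower bounds.

## 2 Basics of Black-Box Reductions

### 2.1 Problem Definition and Notation

Agent $k\in[n]$ has a type $t^k\in\mathcal T^k$, drawn independently from a prior $F^k$. Her value for outcome $o$ is $v(t^k,o)\in[0,1]$, and she is risk-neutral and quasi-linear. An algorithm $\mathcal A$, possibly randomized, maps type profiles to outcomes. We write $\mathrm{val}^k(\mathcal A)$ for the expected value of agent $k$ under $\mathcal A$.

A mechanism is *$\epsilon$-BIC* if no type of any agent gains more than $\epsilon$ in expectation by misreporting while the others are truthful. The expectation is over the others' types and all of the mechanism's randomness, including its samples. BIC means $0$-BIC.

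**Definition 2.1.** A *reduction* may evaluate $v$, sample the priors, and query $\mathcal A$. It implements a mechanism $\mathcal M$ whose outcome is always in the range of $\mathcal A$. It has *loss $\epsilon$* if $\mathrm{val}^k(\mathcal M)\ge\mathrm{val}^k(\mathcal A)-\epsilon$ for all $\mathcal A$ and $k$.

The range condition is the only way to guarantee feasibility when the feasible set is arbitrary and unknown (Gergatsouli et al., 2019). For running times, values and parameters are rational. A query, a sample, an evaluation of $v$, and a coin flip of rational bias each take one step.

### 2.2 The Replica-Surrogate Matching

Fix agent $k$, and let $\bar w(r,s)=\mathbf E[v(r,\mathcal A(s,t^{-k}))]$ with $t^{-k}\sim F^{-k}$. Hartline et al. (2015) draw $m$ *replicas* $r_i$ and $m$ *surrogates* $s_i$ independently from $F^k$, and match them optimally under $\bar w$. The resulting value per replica is
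$$\mathrm{ideal}^k(m)=\frac1m\,\mathbf E\Big[\max_\pi\sum_{i=1}^m\bar w(r_i,s_{\pi(i)})\Big],$$
where $\pi$ ranges over permutations. We use a simple version of their welfare bound. A *$\kappa$-cover* of $\mathcal T^k$ is a partition such that $|v(t,o)-v(t',o)|\le\kappa$ for all $t,t'$ in the same cell and all $o$.

**Lemma 2.2.** *If $\mathcal T^k$ has a $\kappa$-cover with $N$ cells, then $\mathrm{ideal}^k(m)\ge\mathrm{val}^k(\mathcal A)-\kappa-\sqrt{N/(2m)}$.*

*Proof.* Match as many pairs as possible within cells, and match the rest arbitrarily. A cell of probability $f_c$ holds $R_c$ replicas and $S_c$ surrogates, where $\mathbf E|R_c-S_c|\le\sqrt{2mf_c}$. So the expected number of arbitrary pairs is at most $\frac12\sum_c\sqrt{2mf_c}\le\sqrt{mN/2}$.

A pair $(r,s)$ within a cell has weight at least $\bar w(s,s)-\kappa$. Any other pair has weight at least $\bar w(s,s)-1$. Finally, $\mathbf E[\bar w(s,s)]=\mathrm{val}^k(\mathcal A)$. ∎

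### 2.3 The Limit of Surrogate Selection

A *surrogate selection rule* maps one agent's report to a surrogate, using sample access to the outcome distribution of each surrogate. It must be *stationary*: a report drawn from the prior yields a surrogate drawn from the prior. The agent then receives a fresh outcome for her surrogate.

**Proposition 2.3.** *Let $\epsilon\le1/32$. A BIC surrogate selection rule with loss $\epsilon$ needs $\Omega(1/\epsilon^2)$ samples in expectation, even for two types.*

*Proof.* The agent's value for service is uniform on $\{0,1\}$. Surrogate $0$ is served with probability $1/2$. Surrogate $1$ is served with probability $1/2+c$, where $c=\pm8\epsilon$ is unknown.

By stationarity, each type is switched to the other with the same probability $p$. Type $1$ is then served more often than type $0$ by $(1-2p)c$, and BIC requires this to be nonnegative. So $p\ge1/2$ when $c<0$. The loss is $pc/2$, so $p\le1/4$ when $c>0$.

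The rule therefore distinguishes the two cases with constant advantage. Each sample contributes $O(\epsilon^2)$ to the relative entropy between them. The claim follows from the chain rule and Pinsker's inequality. ∎

**Question:** *Can a reduction that coordinates the agents do better?*

## 3 Stable Regularized Matching

Huang and Kannan (2012) and Dughmi et al. (2021) regularize matchings by entropy. We use a piecewise quadratic substitute, so that the optimum can be computed exactly.

Let $\lg x$ equal $\log_2x$ at every integer power of two and be linear in between. Let $\varphi(x)=\int_0^x\lg u\,du$. The function $\varphi$ is strictly convex. On $[2^a,2^{a+1}]$ the slope of $\lg$ is $2^{-a}\ge1/x$. Hence
$$\log_2x-1\le\lg x\le\log_2x,\qquad|\lg x'-\lg x|\ge|\ln x'-\ln x|.\tag{1}$$

**Definition 3.1 (Regularized Matching).** Let $b_1,\dots,b_D$ be positive integers with sum $m$. Let $P$ be the set of nonnegative $m\times D$ matrices whose rows sum to $1$ and whose $j$th column sums to $b_j$. For $\delta>0$ and $w\in[0,1]^{m\times D}$, let $X(w)$ be the unique maximizer over $P$ of
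$$\langle w,x\rangle-\delta\sum_{i,j}\varphi(x_{ij}).$$
Let $\mathrm{OPT}(w)$ be the maximum value.

The set $P$ contains the positive matrix $x_{ij}=b_j/m$, and $\varphi'(x)\to-\infty$ as $x\to0$. So $x=X(w)$ is positive, and there are Lagrange multipliers $\alpha_i,\beta_j$ with
$$\delta\lg x_{ij}=w_{ij}-\alpha_i-\beta_j\quad\text{for all }i,j.\tag{2}$$

**Lemma 3.2.** *For every $z\in P$, $\langle w,X(w)\rangle\ge\langle w,z\rangle-m\delta\log_2(2D)$.*

*Proof.* Integrating (1) shows that $\varphi(x)$ lies between $x\log_2(x/e)-x$ and $x\log_2(x/e)$. The entropy of a row lies in $[0,\log_2D]$. So each row's sum $\sum_j\varphi(x_{ij})$ lies in a fixed interval of length $\log_2(2D)$. Now compare the objective at $X(w)$ and at $z$. ∎

**Lemma 3.3 (Stability).** *If $|w'_{ij}-w_{ij}|\le h$ for all $i,j$, then $X(w')\ge(1-2Dh/\delta)\,X(w)$ entrywise.*

*Proof.* Let $x=X(w)$ and $x'=X(w')$. Direct an edge from row $i$ to column $j$ if $x'_{ij}>x_{ij}$, and from column $j$ to row $i$ if $x'_{ij}<x_{ij}$. The two matrices have the same row and column sums, so the amounts $|x'_{ij}-x_{ij}|$ form a circulation. Thus every edge lies on a simple directed cycle $C$. Such a cycle visits each column at most once, so it has at most $2D$ edges.

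Subtract (2) for $w$ from (2) for $w'$. Sum the result along $C$, with sign $+$ on edges leaving rows and sign $-$ on edges entering rows. The multipliers cancel, and every term on the left is positive. Therefore
$$\delta\sum_{(i,j)\in C}|\lg x'_{ij}-\lg x_{ij}|\le2Dh.$$
By (1), $x'_{ij}\ge e^{-2Dh/\delta}x_{ij}\ge(1-2Dh/\delta)x_{ij}$. ∎

**Lemma 3.4.** *For rational data, $X(w)$ and $\mathrm{OPT}(w)$ can be computed exactly in time polynomial in $m$, $1/\delta$ and the input length.*

*Proof.* Let $x=X(w)$ and fix $i,j$. Choose $j'$ with $x_{ij'}\ge1/m$ and $i'$ with $x_{i'j}\ge1/m$. By (2),
$$\lg x_{ij}+\lg x_{i'j'}-\lg x_{ij'}-\lg x_{i'j}\ge-2/\delta.$$
Since $\lg x_{i'j'}\le0$, (1) gives $x_{ij}\ge2^{-K}$ for $K=\lceil2/\delta+2\log_2(2m)\rceil$.

Write $x_{ij}=2^{-K}+\sum_{a=-K}^{-1}z_{ija}$ with $0\le z_{ija}\le2^a$. Replace $\varphi(x_{ij})$ by
$$\varphi(2^{-K})+\sum_a\big(az_{ija}+z_{ija}^2/2^{a+1}\big),\qquad\text{where }\varphi(2^{-K})=-2^{-K}(K+\tfrac32).$$
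The marginal cost of piece $a$ runs from $a$ to $a+1$, so the pieces fill in order and the optimum is unchanged. The result is a convex quadratic program with rational data and polynomial size. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980). ∎

## 4 A Black-Box Reduction with a Last Mover

### 4.1 The Mechanism

Fix a market size $m$ and an accuracy $\eta\in(0,1]$. Let $d=\min\{m,\max_k|\mathcal T^k|\}$, and set
$$\delta=\frac{\eta}{\lceil\log_2(2d)\rceil},\qquad q=\Big\lceil\frac{2nd}{\delta}\Big\rceil .$$

Suppose agent $k$ has surrogates $s_1,\dots,s_D$. Her *scenario* at a profile $\tau^{-k}$ is the list of outcomes $\omega(j)=\mathcal A(s_j,\tau^{-k})$ for $j\in[D]$, obtained by fresh queries. A *random scenario* is one with $\tau^{-k}\sim F^{-k}$. Given replicas $r_1,\dots,r_m$, define
$$W(\omega_1,\dots,\omega_q)_{ij}=\frac1q\sum_{\ell=1}^qv(r_i,\omega_\ell(j)).$$
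We omit the agent's superscript when it is clear.

**Algorithm 1 (The Last-Mover Reduction).**

*Before the reports, privately and independently for each agent $k$:*

1. Draw $m$ surrogates from $F^k$. Let $s_1,\dots,s_D$ be the distinct ones and $b_1,\dots,b_D$ their multiplicities.
2. Draw replicas $r_2,\dots,r_m$ from $F^k$. Store $q$ independent random scenarios $\omega_1,\dots,\omega_q$.

*After the reports:*

3. For each agent, let $r_1$ be her report. Compute $w=W(\omega_1,\dots,\omega_q)$ and $x=X(w)$. Let $w^0$ be $w$ with its first row set to zero. Charge her
$$\textstyle\sum_jw_{1j}x_{1j}-\mathrm{OPT}(w)+\mathrm{OPT}(w^0).$$
4. Draw the last mover $L$ uniformly from $[n]$. For each agent $k\ne L$, draw $j$ from the first row of her matrix $x$, and set $\sigma^k=s_j$.
5. For agent $L$, obtain the scenario $\omega_0$ at $\sigma^{-L}$. Compute
$$x'=X\big(W(\omega_0,\omega_2,\dots,\omega_q)\big),\qquad y=nx'-(n-1)x.$$
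6. Draw $j$ from the first row of $y$, and output $\omega_0(j)$.

Replacing one scenario changes each weight by at most $1/q$. Since $D\le d$, Lemma 3.3 gives $x'\ge(1-1/n)x$. So $y$ is nonnegative. It has the same row and column sums as $x$, and Step 6 is well defined.

**Theorem 4.1.** *For arbitrary type spaces, independent priors and values in $[0,1]$, Algorithm 1 has the following properties.*

1. *It is exactly BIC and interim individually rational, with payments in $[0,1]$.*
2. *Each agent $k$ has expected value at least $\mathrm{ideal}^k(m)-\eta$.*
3. *Every run makes $O(n^2d^2\log(2d)/\eta)$ queries, at most $d$ of them after the reports. Every run takes time polynomial in $n$, $m$, $1/\eta$ and the bit length of the data.*

**Proof overview.** Step I shows that the actual outcome has the same distribution as an outcome drawn from the agent's own stored scenarios. Steps II and III then treat incentives and welfare as questions about a known weight matrix.

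### 4.2 Step I: The Distribution of the Outcome

We first record a consequence of symmetry.

**Lemma 4.2.** *Fix an agent's surrogates and any list of $q$ scenarios. If $r_1,\dots,r_m$ are i.i.d., then $\mathbf E[X(W)_{1j}]=b_j/m$ for every $j$.*

*Proof.* The maximizer is unique, so permuting the replicas permutes its rows. The entries of column $j$ therefore have equal expectations, and they sum to $b_j$. ∎

Choosing $s_j$ with probability $b_j/m$ amounts to choosing one of the $m$ draws of Step 1 uniformly. The result is distributed according to the agent's prior.

**Lemma 4.3.** *Fix agent $k$ and her report, and let the other agents be truthful. Let $o$ be the output. For every bounded function $\psi$ on outcomes,*
$$\mathbf E[\psi(o)]=\mathbf E\Big[\sum_jx_{1j}\cdot\frac1q\sum_{\ell=1}^q\psi(\omega_\ell(j))\Big],\tag{3}$$
*where $x$ and $\omega_1,\dots,\omega_q$ are those of agent $k$.*

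*Proof.* Let $\mathcal D$ be the data drawn for agent $k$ in Steps 1 and 2. Together with her report, it determines $x$. Define $\bar\psi_j=\mathbf E[\psi(\mathcal A(s_j,t^{-k}))]$, with $t^{-k}\sim F^{-k}$.

In Step 4, an agent's surrogate depends only on her own report, data and coins. So, given $\mathcal D$ and $L$, the surrogates $\sigma^a$ for $a\ne L$ are independent. By Lemma 4.2, $\sigma^a\sim F^a$ for each $a\notin\{k,L\}$.

*Case 1: $L=a\ne k$.* Condition on $\mathcal D$, on $\sigma^{-a}$, and on agent $a$'s surrogates and scenarios, including her scenario $\omega_0$. None of these depends on her true type or her replicas, which remain i.i.d. from $F^a$. Apply Lemma 4.2 to both of her matchings. She picks column $j$ with probability
$$n\,\frac{b_j}m-(n-1)\frac{b_j}m=\frac{b_j}m,$$
whatever her scenarios are. Hence, given $\mathcal D$ and $\sigma^{-a}$, the output is distributed as $\mathcal A(t^a,\sigma^{-a})$ for a fresh $t^a\sim F^a$. Agent $k$ uses $s_j$ with probability $x_{1j}$, so
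$$\mathbf E[\psi(o)\mid\mathcal D,L=a]=\sum_jx_{1j}\bar\psi_j.\tag{4}$$

*Case 2: $L=k$.* Now $\sigma^{-k}\sim F^{-k}$, independently of $\mathcal D$. So $\omega_0$ is a fresh random scenario for agent $k$. Since $x$ does not depend on $\omega_0$,
$$\mathbf E[\psi(o)\mid\mathcal D,L=k]=n\,\mathbf E_{\omega_0}\Big[\sum_jx'_{1j}\psi(\omega_0(j))\Big]-(n-1)\sum_jx_{1j}\bar\psi_j.\tag{5}$$

Average (4) and (5) with weights $(n-1)/n$ and $1/n$. The terms involving $x$ cancel, leaving
$$\mathbf E[\psi(o)]=\mathbf E\Big[\sum_jx'_{1j}\psi(\omega_0(j))\Big]=\mathbf E\Big[\sum_jx_{1j}\psi(\omega_1(j))\Big].$$
The second equality holds because, given the surrogates and replicas, $(\omega_0,\omega_2,\dots,\omega_q)$ and $(\omega_1,\dots,\omega_q)$ have the same distribution.

Finally, $x$ is a symmetric function of the conditionally i.i.d. scenarios $\omega_1,\dots,\omega_q$. So $\omega_1$ may be replaced by any $\omega_\ell$ in the last expression. Averaging over $\ell$ gives (3). ∎

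### 4.3 Step II: Incentives and Payments

*Proof of Theorem 4.1(1).* Fix agent $k$ and her data $\mathcal D$. Her report affects only the first row of $w$. When that row is $u$, let $U(u)$ be the optimal value and let $x_1(u)$ be the first row of the maximizer. The feasible set does not depend on $u$, so
$$U(u)\ge U(u')+(u-u')\cdot x_1(u').\tag{6}$$

Let $u$ and $u'$ be the rows produced by types $t$ and $t'$. Apply Lemma 4.3 with report $t'$ and $\psi=v(t,\cdot)$. The expected value of type $t$ from reporting $t'$ is $\mathbf E_{\mathcal D}[u\cdot x_1(u')]$. Her expected utility is therefore
$$\mathbf E_{\mathcal D}\big[(u-u')\cdot x_1(u')+U(u')-U(0)\big].$$
By (6), this is at most $\mathbf E_{\mathcal D}[U(u)-U(0)]$, with equality when $t'=t$. This proves BIC.

Applying (6) to the pairs $(u,0)$ and $(0,u)$ gives $0\le U(u)-U(0)\le u\cdot x_1(u)\le1$. So truthful utility is nonnegative, and payments lie in $[0,1]$. ∎

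### 4.4 Step III: Social Welfare Loss

*Proof of Theorem 4.1(2).* By Lemma 4.3, a truthful agent's expected value is $\mathbf E[\sum_jw_{1j}x_{1j}]$. Her true type and her replicas are i.i.d., so this equals $\frac1m\mathbf E\langle w,x\rangle$.

Let $z\in P$ represent an optimal matching under the exact weights $\bar w(r_i,s_j)$, with equal surrogates merged. It depends only on the replicas and surrogates. Given these, $w_{ij}$ has mean $\bar w(r_i,s_j)$. Thus $\frac1m\mathbf E\langle w,z\rangle=\mathrm{ideal}^k(m)$. By Lemma 3.2, $\langle w,x\rangle\ge\langle w,z\rangle-m\eta$ on every run. ∎

### 4.5 The End-to-End Reduction

*Proof of Theorem 4.1(3).* Step 2 makes at most $nqd$ queries in total, and Step 5 makes at most $d$. The mechanism solves $2n+1$ programs, each in polynomial time by Lemma 3.4. ∎

Take $\eta=\epsilon/2$ and $m=\lceil2N/\epsilon^2\rceil$. Lemma 2.2 then gives our main result.

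**Corollary 4.4.** *Let types be independent, let values lie in $[0,1]$, and let $N\ge2$ and $\epsilon\in(0,1]$.*

1. *If each agent has at most $N$ types, there is an exactly BIC reduction with loss $\epsilon$ that makes $O(n^2N^2\log N/\epsilon)$ queries on every run.*
2. *If each type space has a $\kappa$-cover with $N$ cells, there is an exactly BIC reduction with loss $\kappa+\epsilon$ that makes $O(n^2N^2\log(N/\epsilon)/\epsilon^5)$ queries on every run.*

*Both need only samples from the priors and run in worst-case polynomial time.*

## 5 Lower Bounds on the Welfare Loss

The bounds of this section hold for reductions that know the priors and have unlimited computation. They need only a guarantee on total welfare. Call a reduction *$\epsilon$-accurate* if, for every deterministic $\mathcal A$, it is $\epsilon$-BIC and loses at most $n\epsilon$ in total expected welfare. Queries are counted in expectation over truthful reports and the reduction's coins.

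### 5.1 Hiding One Outcome

Let the prior be uniform on $M$ profiles, and fix a default outcome $o_0$. For a profile $z$ and an outcome $o\ne o_0$, the algorithm $\mathcal A_{z,o}$ returns $o$ on $z$ and $o_0$ everywhere else. The welfare gain from $o$ at profile $t$ is
$$\Gamma(t)=\sum_k\big(v(t^k,o)-v(t^k,o_0)\big).$$

A mechanism with outcomes in $\{o_0,o\}$ has some probability $y(t)$ of choosing $o$. Let $y^k(\tau)=\mathbf E[y(t)\mid t^k=\tau]$. Suppose type $\tau$ values $o$ relative to $o_0$ by $\theta$ more than type $\tau'$ does. Adding their two $\epsilon$-BIC constraints gives
$$\theta\,\big(y^k(\tau)-y^k(\tau')\big)\ge-2\epsilon.\tag{7}$$
In our instances, (7) forces the mechanism to output $o$ at profiles from which $z$ is hard to find. The next lemma turns this into a query bound. The function $\Lambda$ in it is a Lagrangian.

**Lemma 5.1.** *Let $(z,o)$ be a finitely supported random pair with $z$ uniform and $\Gamma(z)=\gamma>0$ always. Suppose each pair has a function $\Lambda$ on profiles such that:*

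- *(a) every $\epsilon$-BIC mechanism with outcomes in $\{o_0,o\}$ has $\mathbf E_t[\Gamma y]\le\mathbf E_t[\Lambda y]+K\epsilon$;*
- *(b) $\mathbf E[\max\{\Lambda(t),0\}\mid z]\le\rho$ for all profiles $t$ and $z$.*

*If $(n+K)\epsilon\le\gamma/(2M)$, then every $\epsilon$-accurate reduction makes at least $\gamma/(2\rho)$ expected queries on the constant algorithm $o_0$.*

*Proof.* The welfare of $\mathcal A_{z,o}$ exceeds that of the constant algorithm by $\gamma/M$. The mechanism built from $\mathcal A_{z,o}$ therefore has $\mathbf E_t[\Gamma y]\ge\gamma/M-n\epsilon$. By (a), $\mathbf E_t[\Lambda y]\ge\gamma/(2M)$.

Let $S(t,\xi)$ be the set of profiles queried on the constant algorithm, with reports $t$ and coins $\xi$. If $z\notin S(t,\xi)$, the run on $\mathcal A_{z,o}$ is identical and outputs $o_0$. Hence $y(t)\le\Pr_\xi[z\in S(t,\xi)]$. Averaging over $(z,o)$ and using (b),
$$\frac{\gamma}{2M}\le\mathbf E_{t,\xi}\Big[\frac1M\sum_{z\in S(t,\xi)}\mathbf E[\max\{\Lambda(t),0\}\mid z]\Big]\le\frac\rho M\,\mathbf E|S(t,\xi)|.\qquad∎$$

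### 5.2 The Optimal Exponent

**Theorem 5.2.** *For all $n\ge1$ and $N\ge2$ there is an environment with $n$ agents, each uniform on $N$ types, with the following property. For $\epsilon=N^{-n}/(30n)$, every $\epsilon$-accurate reduction makes at least*
$$\frac16\left(\frac{N-1}{e^3\lceil\ln N\rceil}\right)^n$$
*expected queries on some algorithm. In particular, this holds for every BIC reduction with zero loss.*

*Proof.* Let $g=\lceil\ln N\rceil\le N-1$ and $\theta=1/(3n+2)$. Every type has value $1-2\theta=3n\theta$ for $o_0$.

Each other outcome $o$ is described by a profile $z\in[N]^n$ and sets $B^k\subseteq[N]\setminus\{z^k\}$ of size $g$. Agent $k$ values it at $1-\theta$ if her type is $z^k$, at $1$ if her type is in $B^k$, and at $0$ otherwise. Draw $z$ uniformly, and then draw the sets $B^k$ uniformly and independently.

For a profile $t$, let $n_1$ count the agents with $t^k=z^k$. Let $n_2$ count those with $t^k\in B^k$, and let $n_0$ count the rest. Then
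$$\Gamma(t)=\theta(n_1+2n_2-3n\,n_0),\qquad\gamma=n\theta\ge1/5.$$
Define
$$\Lambda=\Gamma+\theta(n_2-gn_1)=\theta\big(3n_2-(g-1)n_1-3n\,n_0\big).$$
By (7),
$$\mathbf E_t[(\Lambda-\Gamma)y]=\frac1N\sum_k\sum_{\tau\in B^k}\theta\big(y^k(\tau)-y^k(z^k)\big)\ge-2n\epsilon.$$
So (a) holds with $K=2n$.

We always have $\Lambda\le3\gamma$. If $\Lambda(t)>0$, then $n_0=0$ and $3(n-n_1)>(g-1)n_1$, which means $n_1<3n/(g+2)$. The profiles $t$ and $z$ determine $n_1$. When $n_1<3n/(g+2)$,
$$\Pr[n_0=0\mid z]=\Big(\frac g{N-1}\Big)^{n-n_1}\le\Big(\frac g{N-1}\Big)^nN^{3n/(g+2)}\le\Big(\frac{e^3g}{N-1}\Big)^n.$$
So (b) holds with $\rho=3\gamma\,(e^3g/(N-1))^n$. Finally, $3n\epsilon=N^{-n}/10\le\gamma/(2N^n)$, and Lemma 5.1 applies. ∎

**Corollary 5.3.** *Let $\beta\in(0,1)$, and let $C$ be any function. No family of $\epsilon$-accurate reductions for agents with $N$ types makes at most $C(N)\,\mathrm{poly}(n)\,\epsilon^{-(1-\beta)}$ expected queries for all $n$, $N$ and $\epsilon$.*

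*Proof.* Fix $N$ so large that $(N-1)/(e^3\lceil\ln N\rceil)\ge N^{1-\beta/2}$. At $\epsilon=N^{-n}/(30n)$, Theorem 5.2 requires $N^{(1-\beta/2)n}/6$ queries. The proposed bound is $\mathrm{poly}(n)\,N^{(1-\beta)n}$, which is smaller for large $n$. ∎

**Remark.** With zero payments, $\mathcal A_{z,o}$ is individually rational and $N^{-(n-1)}$-BIC, since a misreport matters only when $t^{-k}=z^{-k}$. So exact, lossless repair needs exponentially many queries even for mechanisms that are exponentially close to BIC. This gives the answer to Conitzer et al. (2020) stated in the introduction.

### 5.3 Single-Parameter Agents

An outcome is now a vector $x\in[0,1]^n$ of service levels, and agent $k$ has value $t^kx^k$.

**Theorem 5.4.** *Let $n=5h+1$ with $h\ge1$. Let the first $5h$ agents have types uniform on $\{0,1\}$, and let agent $n$ have type $1$. For $\epsilon=2^{-n}/(4n^5)$, every $\epsilon$-accurate reduction makes at least $(5/4)^{n-1}/(2n^3)$ expected queries on some algorithm.*

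*Proof.* Let $o_0$ give every agent service $1/2$. Set $\alpha=1/(20h)$ and $\theta=\alpha/(h+1)^2$. Draw $z$ uniformly, and independently draw a uniform set $B\subseteq[5h]$ of size $2h$. Define $o=x$ by
$$x^k=\tfrac12+\alpha(2z^k-1)\ \ \text{for }k\in[5h]\setminus B,\qquad x^k=\tfrac12-\theta(2z^k-1)\ \ \text{for }k\in B,$$
and $x^n=\frac12+\theta-\sum_{k<n}z^k(x^k-\frac12)$. All coordinates lie in $[0,1]$.

For a profile $t$, let $H=\{k:t^k\ne z^k\}$ and $j=|H\cap B|$. Then $\Gamma(t)=\theta+\theta j-\alpha|H\setminus B|$, so $\gamma=\theta$. Define
$$\Lambda=\Gamma+\theta h(j-h)=\theta\big(1+j+h(j-h)-(h+1)^2|H\setminus B|\big).$$
By (7),
$$\mathbf E_t[(\Lambda-\Gamma)y]=\frac h4\sum_{k\in B}\theta\big(y^k(1-z^k)-y^k(z^k)\big)\ge-h^2\epsilon.$$
So (a) holds with $K=h^2$.

The quantity $1+j+h(j-h)$ is at most $(h+1)^2$, and it is nonpositive for $j<h$. Thus $\Lambda\le\theta(h+1)^2$, and $\Lambda(t)>0$ requires $H\subseteq B$ and $|H|\ge h$. Given $t$ and $z$, this event has probability at most
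$$\binom{2h}h\Big/\binom{5h}h\le n\,(4/5)^{n-1}.$$
Here we used $\binom{2h}h\le4^h$ and $\binom{5h}h(1/5)^h(4/5)^{4h}\ge1/n$. The latter holds because $h$ is the mode of a binomial distribution with $n$ possible values.

So (b) holds with $\rho=\theta n^3(4/5)^{n-1}$. Finally, $n+h^2\le n^2$ and $\theta\ge1/(4n^3)$, which give $(n+K)\epsilon\le\theta/2^n=\gamma/(2M)$. Lemma 5.1 applies. ∎

## 6 Summary and Future Directions

For finite type spaces and bounded values, the query cost of welfare loss $\epsilon$ has exponent exactly one in $1/\epsilon$. Exact incentive compatibility does not raise this exponent, and it can be achieved with a fixed number of queries even for continuous types. The welfare loss itself cannot be removed with polynomially many queries. These results have some limitations.

- *Resources other than queries.* The linear rate counts queries to the algorithm. Corollary 4.4 uses order $N/\epsilon^2$ replicas per agent, so its running time and its number of prior samples are polynomial, but not linear, in $1/\epsilon$.
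- *Known feasibility constraints.* The lower bounds use the range condition of Definition 2.1. They do not cover reductions that can construct new outcomes, for example by withholding service in a downward-closed environment.

Two questions remain open. The first is whether the factor $n^2N^2$ can be reduced while keeping the linear rate. One factor of $n$ comes from the last mover's overcorrection, and one factor of $N$ comes from the cycle length in Lemma 3.3. The second is the correct exponent for single-parameter agents with two types, which our results place between $\log_2(5/4)$ and $1$.
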